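\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\UCb}{\mathrm{UC}_b}
\newcommand{\LUC}{\mathrm{LUC}_b}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{theorem}{Theorem}[section]
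\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title[Lifted Partial Smoothing and Hamiltonians of Arbitrary Growth]{Lifted Partial Smoothing and Concave Hamiltonians of Arbitrary Growth: The Critical Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study stationary Hamilton--Jacobi--Bellman equations in Hilbert spaces with a running cost that is liftable, bounded and only uniformly continuous. We assume lifted partial smoothing with a singularity $t^{-\gamma}$ along the control directions, and with an exponent below $3/4$ along the noise directions. Bolli and Fuchs solved such equations for Lipschitz concave Hamiltonians and all $\gamma<1$. For $\gamma<3/4$ we prove a gradient bound that does not depend on the Hamiltonian. It yields a unique mild solution for every discount rate and every concave Hamiltonian that is bounded on bounded sets. For each $\gamma\in(3/4,1)$ we construct a problem of this kind that has no mild solution. In that range the value function is always H\"older continuous along the control directions with exponent $4/(1+4\gamma)$, and the same example shows that this exponent is optimal.
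\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stationary Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\lambda v=\cA v+\ell_0+\Hmin(\nabla^Bv)
\end{equation}
of a discounted control problem for the equation $\mathrm dX=(AX+Bu)\dd t+G\dd W$ in a Hilbert space. Here $\cA$ generates the transition semigroup $P_t$ of the uncontrolled process. The noise may be degenerate, $B$ may be unbounded, and the structure condition $\Ima B\subseteq\Ima G$ is not assumed. The regularity of $v$ has to come from the partial smoothing estimate
\begin{equation}\label{eq:smoothing}
\|\nabla^BP_t\phi\|_\infty\le\kappa\,t^{-\gamma}\|\phi\|_\infty,\qquad 0<t\le1,
\end{equation}
with $\gamma<1$, for functions $\phi$ that factor through the Projected Evolutionary Lifting. This form of smoothing is due to Gozzi and Masiero \cite{GM25}, building on \cite{GM17,GM23}.

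Bolli and Gozzi \cite{BG} solved \eqref{eq:HJB} when $\lambda$ is large compared with the Lipschitz constant of $\Hmin$, and Bolli and Fuchs \cite{BF} solved it for every $\lambda>0$. After \cite{BF} this Lipschitz constant, which is the size of the control set, only has to be finite. We ask whether it matters at all. \emph{Is $\nabla^Bv$ bounded independently of the Hamiltonian, and can \eqref{eq:HJB} be solved for concave Hamiltonians of any growth?}

For uniformly elliptic equations in finite dimensions such bounds come from doubling the variables \cite{IL,PP}, where a Hamiltonian that depends only on the gradient drops out. This is the analytic form of coupling by reflection, and Markovian couplings are known to miss the sharp total variation rates of hypoelliptic diffusions \cite{BK,BCS}. Delbaen, Hu and Bao \cite{DHB} prove a gradient bound for superquadratic convex Hamiltonians in finite dimensions, with a bounded final datum and no running cost. In Hilbert spaces, finite-horizon equations with locally Lipschitz Hamiltonians are treated in \cite{Go96} for strong Feller semigroups and Lipschitz data, and in \cite{Ma12,MR,Ma15} under the structure condition. We know of no earlier result that allows arbitrary growth and a merely continuous running cost without that condition.

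The answer depends on $\gamma$, and it changes strictly inside the range covered by \cite{BG,BF}. Suppose that the smoothing hypothesis also holds for $G$ in place of $B$, with an exponent below $3/4$, and let $\ell_0$ be liftable, bounded and uniformly continuous.
\begin{itemize}
\item If $\gamma<3/4$, then $\|\nabla^Bv\|_\infty\le c\osc\ell_0$ with $c$ independent of $\Hmin$. The equation is then uniquely solvable for every concave $\Hmin$ that is bounded on bounded sets.
\item If $3/4<\gamma<1$, the value function is H\"older continuous along $B$ with exponent $4/(1+4\gamma)$, uniformly in $\Hmin$. For each such $\gamma$ there is a problem in which no larger exponent works, and in which \eqref{eq:HJB} has no mild solution.
\end{itemize}

For the estimates we shift the noise along Cameron--Martin directions, as in Bismut's method \cite{Bi}, and feed the shifted noise to an almost optimal strategy. A shift that has no observable effect after time $t$ can gain at most $t\osc\ell_0$, however large it is. Its second-order effect is at most a multiple of $\sqrt t$ times its squared norm. Hence its first-order effect is at most a multiple of $t^{3/4}$ times its norm, and this is summed against $t^{-\gamma}$ over dyadic scales. In the counterexample the controller is paid, through a quadratic scoring rule \cite{Sa}, for reporting the noise. A truthful report cancels the noise in the very direction that should be smoothed.

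We do not settle the case $\gamma=3/4$, and we do not know how far the assumption on $G$ can be weakened. The threshold concerns what the smoothing hypothesis implies on its own. Particular systems can do better, and we show that the heat equation with Neumann boundary control does.

Section \ref{sec:setup} describes the control problem. Section \ref{sec:lifting} expresses lifted smoothing through minimal energies and treats bounded control sets. Section \ref{sec:main} states and proves the main results, Theorems \ref{thm:pos} and \ref{thm:neg}. Section \ref{sec:app} deals with wave and heat equations.

\section{Preliminaries and Setup}\label{sec:setup}

Let $H$, $K$, $\Xi$ be real separable Hilbert spaces, and let $\Hbar$ be a separable Banach space in which $H$ is densely and continuously embedded. Let $W$ be a cylindrical Wiener process in $\Xi$ on a filtered probability space $(\Omega,\cF,(\cF_t),\bP)$ satisfying the usual conditions. We write $\UCb(\Hbar)$ for the bounded uniformly continuous functions and $\osc f=\sup f-\inf f$. For a Hilbert space $E$ and $C\in\cL(E,\Hbar)$, the vector $\nabla^Cf(x)\in E$ is the Fr\'echet gradient at $0$ of $k\mapsto f(x+Ck)$. The space $\UCb^{1,C}(\Hbar)$ consists of those $f\in\UCb(\Hbar)$ for which $\nabla^Cf$ exists and is bounded and uniformly continuous.

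\subsection{Setup of the Control Problem}

The operator $A$ generates a strongly continuous semigroup on $H$ that extends to a strongly continuous semigroup on $\Hbar$. Both are denoted by $S_t$. Let $B\in\cL(K,\Hbar)$ and $G\in\cL(\Xi,H)$, and assume that $Q_t=\int_0^tS_sGG^*S_s^*\dd s$ is trace class for all $t$. Put
\[
W_A(t)=\int_0^tS_{t-s}G\dd W_s,\qquad P_tf(x)=\bE f(S_tx+W_A(t)),\qquad T_\lambda f=\int_0^\infty e^{-\lambda t}P_tf\dd t .
\]

The control set $U\subseteq K$ is any nonempty Borel set. The control cost $\ell_1\colon U\to\bR$ is Borel and bounded below, and $\ell_1(u)/|u|\to\infty$ as $|u|\to\infty$ in $U$. The last two conditions say exactly that the concave function
\[
\Hmin(p)=\inf_{u\in U}\{\ip pu+\ell_1(u)\}
\]
is bounded on bounded subsets of $K$. By Legendre duality, every concave function that is bounded on bounded sets has this form.

A control is admissible if it is progressively measurable and $U$-valued, and both $u$ and $\ell_1(u)$ are bounded. For $\lambda>0$ and $\ell_0\in\UCb(\Hbar)$, the state, the cost and the value function are
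\begin{gather*}
X_s=S_sx+\int_0^sS_{s-r}Bu_r\dd r+W_A(s),\\
J(x;u)=\bE\int_0^\infty e^{-\lambda s}[\ell_0(X_s)+\ell_1(u_s)]\dd s,\qquad V(x)=\inf_uJ(x;u).
\end{gather*}

We call the problem \emph{bounded} if $U$ and $\ell_1$ are bounded, as they are in \cite{BF}. For large $R$, restricting to $\{u\in U:|u|\le R,\ \ell_1(u)\le R\}$ gives a bounded problem, with Hamiltonian $\Hmin^R$ and value function $V_R$. Clearly $V_R\downarrow V$. When $p$ ranges over a ball, almost minimizers of $\ip pu+\ell_1(u)$ have bounded norm and bounded cost. Therefore
\begin{equation}\label{eq:trunc}
\text{on each ball of $K$ we have $\Hmin^R=\Hmin$ for all large $R$.}
\end{equation}

\section{Lifted Smoothing and its Properties}\label{sec:lifting}

\subsection{Lifting and Minimal Energy}

Fix $\cP\in\cL(H)$ such that $\cP S_t$ extends to an operator from $\Hbar$ to $H$ of norm at most $ce^{\omega t}t^{-a}$, for some $a<1/2$. The Projected Evolutionary Lifting is the map $\Upsilon x=(\cP S_tx)_{t>0}$, with values in an exponentially weighted space $L^2_\rho(0,\infty;H)$. Its kernel $\cN$ is closed and invariant under $S_t$.

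Let $\LUC(\Hbar)$ be the space of functions in $\UCb(\Hbar)$ that are invariant under translations by $\cN$, and let $\LUC^{1,C}=\LUC\cap\UCb^{1,C}$. These are the spaces of liftable functions of \cite{BF}, because the continuous injection that $\Upsilon$ induces on $\Hbar/\cN$ has a Borel inverse.

For $\eta\in L^2(0,\infty;\Xi)$ we write $\|\eta\|$ for its norm and $L_t\eta=\int_0^tS_{t-s}G\eta_s\dd s$.

\begin{definition}
The function $\eta$ \emph{reproduces} $h\in\Hbar$ \emph{in time $t$} if it vanishes on $(t,\infty)$ and $S_th-L_t\eta\in\cN$. The least norm of such an $\eta$ is denoted by $\cE_t(h)\in[0,\infty]$. For $C\in\cL(E,\Hbar)$ put $\cE_t(C)=\sup_{|k|\le1}\cE_t(Ck)$. We say that $C$ is \emph{smoothed with exponent $\gamma$} if $\cE_t(C)\le\kappa t^{-\gamma}$ for some $\kappa$ and all $t\le1$.
\end{definition}

If $\eta$ reproduces $h$ in time $t$, then $S_sh-L_s\eta\in\cN$ for all $s\ge t$. In particular $\cE_t$ is nonincreasing in $t$. Since $(\Upsilon L_t)(\Upsilon L_t)^*=\Upsilon Q_t\Upsilon^*$, the range theorems in \cite[Appendix B]{DPZ} give
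\[
\cE_t(h)=\big\|(\Upsilon Q_t\Upsilon^*)^{-1/2}\,\Upsilon S_th\big\|_{L^2_\rho};
\]
see \cite[Theorem 4.1]{BdF} for the version without lifting. Thus part (i) below is \cite[Hypothesis 3.11]{BF}.

\begin{hypothesis}\label{hyp}
\begin{enumerate}[(i)]
\item $B$ is smoothed with an exponent $\gamma\in(0,1)$.
\item $G$ is smoothed with an exponent smaller than $3/4$.
\end{enumerate}
\end{hypothesis}

Part (ii) follows from part (i) if $\gamma<3/4$ and $\Ima G\subseteq\Ima B$. It holds with exponent $1/2$ if $\Xi=H$ and $G$ commutes with the semigroup, since $\eta_s=t^{-1}S_s\xi$ on $[0,t]$ then reproduces $G\xi$.

We use the following linear result, which rests on the Cameron--Martin formula.

\begin{proposition}[{\cite[Lemmas 3.13, 3.14, 3.16 and Proposition 3.17]{BF}}]\label{prop:linear}
If $C$ is smoothed with an exponent below $1$, then $T_\lambda$ maps $\LUC(\Hbar)$ into $\LUC^{1,C}(\Hbar)$. Moreover $\|\nabla^CT_\lambda f\|_\infty\le c_\lambda\|f\|_\infty$, where $c_\lambda\to0$ as $\lambda\to\infty$.
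\end{proposition}

\subsection{Dynkin's Formula and Almost Optimal Controls}

The next lemma is a variant of the generalized Dynkin formula of Federico and Gozzi \cite{FG}.

\begin{lemma}\label{lem:dynkin}
Let $C\in\cL(E,\Hbar)$ and $f\in\UCb(\Hbar)$, and suppose that $v=T_\lambda f\in\UCb^{1,C}(\Hbar)$. Let $a$ be a progressively measurable $E$-valued process such that $|a|$ is dominated by a deterministic function in $L^\infty+L^2$. Put $X_s=S_sx+\int_0^sS_{s-r}Ca_r\dd r+W_A(s)$. Then, for all $t\ge0$,
\[
e^{-\lambda t}\,\bE v(X_t)=\bE\int_t^\infty e^{-\lambda s}\big[f(X_s)-\ip{\nabla^Cv(X_s)}{a_s}\big]\dd s .
\]
\end{lemma}

\begin{proof}
Let $t_i=t+i\delta$ and $a^i=\int_{t_{i-1}}^{t_i}a_s\dd s$. Let $X^\delta$ start from $X_t$ at time $t$, follow the uncontrolled equation between grid points, and jump by $Ca^i$ at $t_i$ for $i\ge1$. The Markov property and the identity $v=e^{-\lambda\delta}P_\delta v+\int_0^\delta e^{-\lambda s}P_sf\dd s$ give
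\[
e^{-\lambda t}\,\bE v(X_t)=\bE\int_t^\infty e^{-\lambda s}f(X^\delta_s)\dd s-\bE\sum_{i\ge1}e^{-\lambda t_i}\big[v(X^\delta_{t_i})-v(X^\delta_{t_i}-Ca^i)\big].
\]
As $\delta\to0$, the last bracket equals $\ip{\nabla^Cv(X^\delta_{t_i})}{a^i}+o(1)|a^i|$, uniformly in $i$ and on $\Omega$. Fix $s>t$ and let $s_\delta$ be the first grid point after $s$. The semigroup is strongly continuous and $W_A$ is mean-square continuous, so both $X^\delta_s$ and $X^\delta_{s_\delta}$ tend to $X_s$ in probability. Dominated convergence concludes the proof.
\end{proof}

For $v\in\UCb^{1,B}(\Hbar)$ we define the optimality gap
\[
\Gamma(y,u)=\ip{\nabla^Bv(y)}{u}+\ell_1(u)-\Hmin(\nabla^Bv(y))\ge0 .
\]

\begin{lemma}\label{lem:feedback}
Let the problem be bounded, $v\in\UCb^{1,B}(\Hbar)$ and $\eps>0$. There is a measurable nonanticipating rule that assigns to each measurable path $z$ in $\Hbar$ a path $u=u[z]$ in $U$ with
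\[
\Gamma\Big(z_s+\int_0^sS_{s-r}Bu_r\dd r,\ u_s\Big)\le\eps\qquad\text{for all }s .
\]
The same holds with any starting time in place of $0$.
\end{lemma}

\begin{proof}
The functions $\Gamma(\cdot,u)$, $u\in U$, have a common modulus of continuity, and their infimum is zero. Since $\Hbar$ is separable, there is a countably valued Borel map $\phi\colon\Hbar\to U$ with $\Gamma(y,\phi(y))\le\eps/2$. Define recursively
\[
u_s=\phi\Big(z_s+\int_0^{(s-\delta)^+}S_{s-r}Bu_r\dd r\Big).
\]
The omitted part of the integral has norm at most a constant times $\delta$, so any small $\delta$ will do.
\end{proof}

\subsection{Mild Solutions}

\begin{definition}
Let $\ell_0\in\LUC(\Hbar)$. A \emph{mild solution} of \eqref{eq:HJB} is a function $v\in\LUC^{1,B}(\Hbar)$ with $v=T_\lambda[\ell_0+\Hmin(\nabla^Bv)]$.
\end{definition}

This is the solution class of \cite[Theorem 4.3]{BF}. Part (i) of the next result is essentially that theorem together with the verification theorem of \cite{BG}. We include the short proof that the two lemmas provide.

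\begin{proposition}\label{prop:bounded}
Assume Hypothesis \ref{hyp}(i), and let $\lambda>0$ and $\ell_0\in\LUC(\Hbar)$.
\begin{enumerate}[(i)]
\item If the problem is bounded, then $V$ is the unique mild solution.
\item In general, any mild solution equals $V$. If $\sup_R\|\nabla^BV_R\|_\infty<\infty$, then $V=V_R$ for large $R$, and $V$ is a mild solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $v$ is a mild solution, Lemma \ref{lem:dynkin} gives
\[
J(x;u)=v(x)+\bE\int_0^\infty e^{-\lambda s}\Gamma(X_s,u_s)\dd s .
\]
Hence $v=V$ by Lemma \ref{lem:feedback}. For large $\mu>\lambda$ and $\psi\in\LUC$, the map $f\mapsto\psi+\Hmin(\nabla^BT_\mu f)$ is a contraction of $\LUC$. So there is a mild solution $v_\psi$ with discount $\mu$ and state cost $\psi$. Being a value function, $v_\psi$ depends on $\psi$ with Lipschitz constant $1/\mu$. Thus $w\mapsto v_{\ell_0+(\mu-\lambda)w}$ is a contraction of $\LUC$. By the resolvent identity, its fixed point is a mild solution with discount $\lambda$.

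(ii) A mild solution has a bounded gradient. By \eqref{eq:trunc} and (i) it equals $V_R$ for all large $R$, and hence it equals $V$. Conversely, if the gradients $\nabla^BV_R$ stay in one ball, then \eqref{eq:trunc} shows that $V_R$ solves \eqref{eq:HJB} for large $R$.
\end{proof}

\section{Main Results}\label{sec:main}

We put
\[
\Theta_\lambda(C)=\int_0^{1/\lambda}t^{-1/4}\,\cE_t(C)\dd t,\qquad\theta_\gamma=\frac4{1+4\gamma}.
\]
The first quantity is finite if $C$ is smoothed with an exponent below $3/4$.

\begin{theorem}\label{thm:pos}
Assume Hypothesis \ref{hyp}. Let $\lambda>0$ and $\ell_0\in\LUC(\Hbar)$, and let $U$ and $\ell_1$ be as in Section \ref{sec:setup}.
\begin{enumerate}[(i)]
\item If $\gamma<3/4$, then $V$ is the unique mild solution of \eqref{eq:HJB}, and
\[
\|\nabla^BV\|_\infty\le196\,\Theta_\lambda(G)\,\Theta_\lambda(B)\osc\ell_0 .
\]
\item If $\gamma>3/4$, there is a constant $c$, independent of $U$, $\ell_1$ and $\ell_0$, such that
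\[
|V(x+Bk)-V(x)|\le c\,|k|^{\theta_\gamma}\osc\ell_0,\qquad x\in\Hbar,\ k\in K .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $\gamma\in(3/4,1)$. There is a control problem as in Section \ref{sec:setup}, with $\lambda=1$, $\Hbar=H$, $\cP=I$, a Hilbert--Schmidt operator $G$ and $\ell_0\in\UCb(H)$, in which $B$ is smoothed with exponent $\gamma$, $G$ is smoothed with exponent $1/2$, and
\[
\sup_{x\in H,\ 0<|k|\le1}\frac{V(x+Bk)-V(x)}{|k|^\theta}=\infty\qquad\text{for every }\theta>\theta_\gamma .
\]
In particular \eqref{eq:HJB} has no mild solution, although $\Hmin$ is concave and bounded on bounded sets.
\end{theorem}

The theorems are proved in Sections \ref{sec:proofpos} and \ref{sec:proofneg}.

\subsection{Auxiliary Results}\label{sec:aux}

In this subsection Hypothesis \ref{hyp} holds, the problem is bounded, $\ell_0\in\LUC(\Hbar)$ and $m=\osc\ell_0$. Proposition \ref{prop:linear} applies to the operator $(B,G)$ on $K\times\Xi$, so $V\in\LUC^{1,(B,G)}(\Hbar)$. We fix a closed subspace $\Xi_0\subseteq\Xi$ and put
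\[
N_0=\sup\{|\ip{\nabla^GV(y)}{\xi}|:y\in\Hbar,\ \xi\in\Xi_0,\ |\xi|\le1\}<\infty .
\]

\begin{lemma}\label{lem:shift}
For each $x\in\Hbar$ there is $\pi\in L^2(0,\infty;\Xi)$ with the following properties. Let $t>0$ and let $\eta\in L^2(0,\infty;\Xi_0)$ vanish on $(t,\infty)$.
\begin{enumerate}[(a)]
\item If $\eta$ reproduces $h$ in time $t$, then
\[
V(x+h)-V(x)\le\ip\pi\eta+N_0\sqrt t\,\|\eta\|^2+mt .
\]
\item If $\eta$ reproduces $0$ in time $t$, or if $t=1/\lambda$, then
\[
|\ip\pi\eta|\le2\sqrt{mN_0}\;t^{3/4}\|\eta\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eps>0$ and the rule of Lemma \ref{lem:feedback} for $v=V$. Put
\[
z^\eta_s=S_sx+W_A(s)+L_s\eta,\qquad u^\eta=u[z^\eta],\qquad X^\eta_s=z^\eta_s+\int_0^sS_{s-r}Bu^\eta_r\dd r .
\]
Since $\eta$ is deterministic, $u^\eta$ is admissible. We apply Lemma \ref{lem:dynkin} with $C=(B,G)$ and $a=(u^\eta,\eta)$. As $\Gamma(X^\eta_s,u^\eta_s)\le\eps$, we obtain
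\begin{equation}\label{eq:shifted}
\bE\int_0^\infty e^{-\lambda s}[\ell_0(X^\eta_s)+\ell_1(u^\eta_s)]\dd s\le V(x)+\frac\eps\lambda+\bE\,\Phi(X^\eta),
\end{equation}
where $\Phi(X)=\int_0^te^{-\lambda s}\ip{\nabla^GV(X_s)}{\eta_s}\dd s$. Note that $|\Phi|\le N_0\sqrt t\,\|\eta\|$.

By the Cameron--Martin theorem, $X^\eta$ has the law of $X^0$ under $D\,\bP$, where $D=\exp(\int_0^t\ip{\eta_s}{\mathrm dW_s}-\frac12\|\eta\|^2)$. Pinsker's inequality gives $\bE|D-1|\le\|\eta\|$. Therefore
\[
\bE\,\Phi(X^\eta)\le\ip{\pi_\eps}\eta+N_0\sqrt t\,\|\eta\|^2,\qquad\pi_\eps(s)=e^{-\lambda s}\,\bE\nabla^GV(X^0_s).
\]
The functions $\pi_\eps$ do not depend on $\eta$ or $t$, and they are bounded in $L^2(0,\infty;\Xi)$. Let $\pi$ be a weak limit along a sequence $\eps\to0$.

Now use the control $u^\eta$ from the point $x+h$. The resulting state is $X^\eta_s+S_sh-L_s\eta$. If $\eta$ reproduces $h$ in time $t$, then for $s\ge t$ the function $\ell_0$ takes the same value at this state as at $X^\eta_s$. So $J(x+h;u^\eta)$ exceeds the left side of \eqref{eq:shifted} by at most $mt$. This proves (a).

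Without any relation between $\eta$ and $h$, the excess is at most $m/\lambda$. In both cases of (b) we may therefore take $h=0$ and replace $\eta$ by $r\eta$, which gives
\[
0\le r\ip\pi\eta+r^2N_0\sqrt t\,\|\eta\|^2+mt\qquad\text{for all }r\in\bR .
\]
The discriminant of this polynomial is nonpositive, and this is (b).
\end{proof}

\begin{proposition}\label{prop:dyadic}
Let $e\colon(0,\infty)\to[0,\infty)$ be nonincreasing. Suppose that, for every $t$, the vector $h$ is reproduced in time $t$ by a $\Xi_0$-valued function of norm at most $e(t)$. Put $t_j=2^{-j}/\lambda$. Then, for all $x\in\Hbar$ and all integers $n\ge0$ and $M\ge1$,
\begin{equation}\label{eq:dyadic}
|V(x+h)-V(x)|\le14\sqrt{mN_0}\int_{t_{n+1}}^{1/\lambda}t^{-1/4}e(t)\dd t+\frac{N_0\sqrt{t_n}\,e(t_n)^2}M+Mmt_n .
\end{equation}
If the integral converges at $0$, then
\begin{equation}\label{eq:lip}
|V(x+h)-V(x)|\le14\sqrt{mN_0}\int_0^{1/\lambda}t^{-1/4}e(t)\dd t .
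\end{equation}
\end{proposition}

\begin{proof}
Let $\eta_j$ be $\Xi_0$-valued and reproduce $h$ in time $t_j$, with $\|\eta_j\|\le e(t_j)$. Put $\eta_{-1}=0$. For $j\ge1$ the difference $\eta_j-\eta_{j-1}$ reproduces $0$ in time $2t_j$ and has norm at most $2e(t_j)$. For $j=0$ we have $t_0=1/\lambda$. So Lemma \ref{lem:shift}(b) gives, for all $j\ge0$,
\[
|\ip\pi{\eta_j-\eta_{j-1}}|\le7\sqrt{mN_0}\;t_j^{3/4}e(t_j)\le14\sqrt{mN_0}\int_{t_{j+1}}^{t_j}t^{-1/4}e(t)\dd t .
\]
Hence $|\ip\pi{\eta_n}|$ is at most the first term on the right of \eqref{eq:dyadic}, whatever the base point $x$ is. Apply Lemma \ref{lem:shift}(a) to $h/M$ and $\eta_n/M$ at each of the points $x+ih/M$, $0\le i<M$, and add. Together with the same argument for $-h$, this proves \eqref{eq:dyadic}.

For $M=1+\lfloor t_n^{-1/4}e(t_n)\rfloor$, the last two terms of \eqref{eq:dyadic} add up to at most $(N_0+m)t_n^{3/4}e(t_n)+mt_n$. This tends to zero if the integral converges.
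\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}\label{sec:proofpos}

By Proposition \ref{prop:bounded}(ii) and $V_R\downarrow V$, it suffices to prove the two estimates for bounded problems. Take $\Xi_0=\Xi$. Applying \eqref{eq:lip} to $h=G\xi$ with $e(t)=\cE_t(G)|\xi|$, we find $N_0\le14\sqrt{mN_0}\,\Theta_\lambda(G)$. Since $N_0$ is finite,
\begin{equation}\label{eq:N0}
N_0\le196\,m\,\Theta_\lambda(G)^2 .
\end{equation}

If $\gamma<3/4$, then \eqref{eq:lip} for $h=Bk$ and \eqref{eq:N0} give (i).

Let $\gamma>3/4$. Since $\osc V\le m/\lambda$, we may assume $0<|k|\le1$. By \eqref{eq:dyadic} with $M=1$ and \eqref{eq:N0},
\[
|V(x+Bk)-V(x)|\le cm\big(|k|\,t_n^{3/4-\gamma}+|k|^2t_n^{1/2-2\gamma}+t_n\big).
\]
Choose $n$ such that $\lambda t_n$ lies between $\frac12|k|^{\theta_\gamma}$ and $|k|^{\theta_\gamma}$. All three terms are then comparable to $|k|^{\theta_\gamma}$, which proves (ii). \qed

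\subsection{An Extension Step}\label{sec:ext}

Fix $\gamma\in(3/4,1)$. The counterexample is a limit of bounded problems of the following kind. A \emph{$\kappa$-stage} is a bounded problem in which $\lambda=1$, $\Hbar=H$, $\cP=I$, $\|S_t\|\le e^{t/2}$, $G$ is Hilbert--Schmidt, $\ell_0$ is bounded and Lipschitz, and
\[
\cE_t(B)\le\kappa t^{-\gamma},\qquad\cE_t(G)\le\kappa t^{-1/2}\qquad\text{for }t\le1 .
\]
The value function of a stage is Lipschitz on $H$, as one sees by using the same control from two points.

\begin{proposition}\label{prop:ext}
There are $\kappa,c_0>0$, depending only on $\gamma$, with the following property. Let a $\kappa$-stage with value function $v$ be given, and let $\theta\in(\theta_\gamma,1]$ and $\eps\in(0,1)$. Then there is a $\kappa$-stage on spaces $H\times H'$, $K\times\bR^5$, $\Xi\times\Xi'$, with operators $A\oplus A'$, $\tilde B=B\oplus B'$, $G\oplus G'$ and state cost $\ell_0(x)+\ell'(x')$, whose control set $\tilde U$, control cost $\tilde\ell_1$, Hamiltonian $\tilde H_{\mathrm{min}}$ and value function $\tilde v$ satisfy:
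\begin{enumerate}[(a)]
\item $\|B'\|$, $\|G'\|_{\mathrm{HS}}$, $\|\ell'\|_\infty$ and $\|\tilde v-v\|_\infty$ are at most $\eps$;
\item $\tilde U$ contains $U\times\{0\}$, $\tilde\ell_1$ extends $\ell_1$, and all other points of $\tilde U$ have norm at least $1/\eps$;
\item $\tilde H_{\mathrm{min}}(p,p')=\Hmin(p)$ whenever $|(p,p')|\le c_0\|\nabla^Bv\|_\infty$;
\item $\tilde v(\tilde x+\tilde Bk)-\tilde v(\tilde x)\ge|k|^\theta/\eps$ for some $\tilde x$ and some $k$ with $0<|k|\le1$.
\end{enumerate}
\end{proposition}

We first describe the mechanism. A position integrates a Brownian motion minus the controller's report of it. During a short time $\tau$, the running cost tests the sign of the position. Later, a scoring rule charges about $\sqrt\tau\,y^2$ for having moved the position by $y$ through false reports. So it does not pay to move the position by much more than $\tau^{1/4}$, and the value changes by order $\tau$ over that distance. To obtain (c), reporting is allowed only while the old system is being pushed in its most favourable direction, at the price $\|\nabla^Bv\|_\infty$. The time-dependent coefficients are made autonomous by transport, in the spirit of Howland \cite{Ho}.

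\begin{proof}
We write $[r]_b=\max\{-b,\min\{r,b\}\}$. The letter $c$ denotes constants that depend only on $\gamma$.

\smallskip\noindent\textbf{Step 1: Parameters.}
Put $q=3/2-\gamma\in(1/2,3/4)$, $\delta=\eps/100$ and $N=\|\nabla^Bv\|_\infty$. Since $q-1/4<1/2$, there is $a_0=a_0(\gamma)\ge1$ such that a standard Brownian motion $\beta$ satisfies
\begin{equation}\label{eq:a0}
\bP\big(|\beta_r|\le a_0r^{q-1/4}\text{ for all }r\le1\big)\ge\tfrac{15}{16}.
\end{equation}
Choose $x_*\in H$, $k_*\in K$ with $|k_*|\le1$, and $r_*>0$ such that
\begin{equation}\label{eq:ball}
\ip{\nabla^Bv(x)}{k_*}\le-N+\delta/18\qquad\text{if }|x-x_*|\le r_* .
\end{equation}
Then choose $\varrho\in(0,1/2]$ with $10\varrho|Bk_*|\le r_*$. The last parameter $\tau\in(0,1/4)$ will be small. The symbols $O$ and $o$ refer to $\tau\to0$ and are uniform over all controls. Put
\[
L=\varrho/\tau,\qquad\nu=\tau^{\gamma-1},\qquad\Lambda=\log(1/\tau),\qquad y_0=\Lambda\,\tau^{1/4}\big(\varrho(\gamma-\tfrac34)\big)^{-1/2}.
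\]

\smallskip\noindent\textbf{Step 2: The new dynamics.}
Let $\bT=\bR/4\mathbb Z$, let $|\xi|$ be the distance from $\xi\in\bT$ to $0$, and let $R_sf=f(\cdot-s)$. Define the Lipschitz function
\[
\alpha(\xi)=\tau^{-3/2}\big(\tau+\min\{|\xi|/\tau,2\}\big)^{-q}.
\]
Take smooth nonnegative functions $\varphi_1,\dots,\varphi_5$ of norm one in $L^2(\bT)$ as follows. The functions $\varphi_1=\varphi_2=\varphi_3$ are supported in $[0,\tau^2]$ and have integral at least $\tau/2$. The functions $\varphi_4=\varphi_5$ are supported in $[0,\tau]$ and have integral at least $\sqrt\tau/2$. On $(0,2\tau)$ put
\[
f_2(\xi)=\frac{(\xi/\tau)^{-1/4}}{\int\varphi_2},\qquad f_3(\xi)=\frac{(\xi/\tau)^{q-1/4}}{\int\varphi_3},\qquad f_4(\xi)=f_5(\xi)=\frac1{\int\varphi_4},
\]
and extend these functions by zero. In $L^2(\bT)$ we have $|f_2|,|f_3|\le c\tau^{-1/2}$ and $|f_4|\le c$.

Let $\Xi'=L^2(\bT)^5$ and $H'=H^{-1}(\bT)^5\times\bR^2$. We write points of $H'$ as $(z,\sigma)$, with $z=(z^1,\dots,z^5)$. The operator $A'$ generates the flow
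\[
\partial_sz^i+\partial_\xi z^i=0\quad(i\ne2),\qquad\partial_sz^2+\partial_\xi z^2=\alpha z^1,\qquad\dot\sigma_1=\sigma_2,\quad\dot\sigma_2=0 .
\]
Noise and control do not act on the clock $\sigma$. On $z$ they act by
\begin{align*}
G'g&=(g^1,\ \nu g^2,\ g^3,\ g^4,\ g^5),\\
B'k&=(0,\ \tau^{-\gamma}k_1\varphi_2-\varrho^{-1}k_2f_2,\ \sqrt\tau\,k_3f_3,\ k_4f_4,\ k_5f_5).
\end{align*}
Multiplication by $\alpha$ is bounded on $H^{-1}(\bT)$, and the embedding $L^2(\bT)\subset H^{-1}(\bT)$ is Hilbert--Schmidt. If we give $z^2$ and $\sigma_1$ small weights in the norm of $H'$, then $A'$ is a skew-adjoint operator plus an operator of norm at most $1/2$. Multiplying the whole norm by a small constant, we obtain $\|B'\|,\|G'\|_{\mathrm{HS}}\le\eps$. These changes of norm do not affect the energies $\cE_t$.

\smallskip\noindent\textbf{Step 3: Energies.}
Let $t\le1$. We write $g\,\mathbf e_i$ for the state with $z^i=g\in L^2(\bT)$ and all other components zero. Since $\cP=I$, the number $\cE_t(h)$ is the least norm of an input that steers $h$ to zero through $G'$ in time $t$. Inputs that are constant along characteristics give
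\begin{equation}\label{eq:E1}
\cE_t(g\,\mathbf e_2)\le\nu^{-1}t^{-1/2}|g|,\qquad\cE_t(g\,\mathbf e_i)\le t^{-1/2}|g|\quad(i=3,4,5).
\end{equation}

Next, on every arc $I$ of length at most $1$ the mean of $\alpha$ is at most $16\inf_I\alpha$. Indeed, with $d=\max_I|\xi|$ we have $\alpha\le(d/|\xi|)^q\inf_I\alpha$ on $I$. If $|I|\le d/2$, then $d/|\xi|\le2$ on $I$. Otherwise $\int_I(d/|\xi|)^q\dd\xi\le8d\le16|I|$.

We steer $f\,\mathbf e_1+g\,\mathbf e_2$ to zero using the first input only. Along the characteristic issued from $\xi$ we prescribe
\[
z^1(s)=f(\xi)(1-s/t)-b(\xi)\psi(s/t),\qquad\psi(r)=6r(1-r),
\]
so the input is the derivative of this expression in $s$. We have $z^1(t)=0$, and $z^2(t)=0$ if
\[
b(\xi)\int_0^t\alpha(\xi+s)\psi(s/t)\dd s=g(\xi)+f(\xi)\int_0^t\alpha(\xi+s)(1-s/t)\dd s .
\]
With $\alpha_t(\xi)=\inf_{[\xi,\xi+t]}\alpha$ this gives $|b|\le16|f|+|g|/(t\alpha_t)$ pointwise. Hence
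\begin{equation}\label{eq:E2}
\cE_t(f\,\mathbf e_1+g\,\mathbf e_2)\le c\,t^{-1/2}|f|+c\,t^{-3/2}|g/\alpha_t| .
\end{equation}
By \eqref{eq:E1} and \eqref{eq:E2}, $\cE_t(G')\le ct^{-1/2}$, and the last three columns of $B'$ obey the same bound.

For the first column, note that $\alpha_t\ge\tau^{-3/2}(3t/\tau)^{-q}$ on $[0,\tau^2]$ when $t\ge\tau^2$. So \eqref{eq:E2} gives $\cE_t(\varphi_2\mathbf e_2)\le c\tau^\gamma t^{-\gamma}$ for $t\ge\tau^2$. For $t\le\tau^2$ the same bound follows from \eqref{eq:E1}.

For the second column we use $\alpha\ge\tau^{-3/2}/3$ and take the geometric mean of \eqref{eq:E1} and \eqref{eq:E2} with weights $3/2-\gamma$ and $\gamma-1/2$. This gives
\[
\cE_t(\varrho^{-1}f_2\mathbf e_2)\le c\varrho^{-1}\tau^{-1/2}\min\{\tau^{1-\gamma}t^{-1/2},\ \tau^{3/2}t^{-3/2}\}\le c\varrho^{-1}\tau^{(\gamma-1/2)^2}t^{-\gamma},
\]
which is at most $t^{-\gamma}$ for small $\tau$. Thus $\cE_t(B')\le\kappa t^{-\gamma}$ and $\cE_t(G')\le\kappa t^{-1/2}$ with $\kappa=\kappa(\gamma)$. Squared energies add over direct sums, so the same bounds hold for $\tilde B$ and $G\oplus G'$.

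\smallskip\noindent\textbf{Step 4: Controls and costs.}
Let $\tilde U$ consist of the points
\[
\big(u+\iota Lk_*,\ \iota L\,(0,a,a^2,a,1)\big),\qquad u\in U,\quad\iota\in\{0,1\},\quad|a|\le\iota a_0 .
\]
Such a point determines $(u,\iota,a)$, and we give it the cost $\tilde\ell_1=\ell_1(u)+\iota LN$. Then (b) holds for small $\tau$, and
\begin{equation}\label{eq:Htilde}
\tilde H_{\mathrm{min}}(p,p')=\Hmin(p)+L\min\Big\{0,\ N+\ip p{k_*}+\min_{|a|\le a_0}\ip{p'}{(0,a,a^2,a,1)}\Big\}.
\end{equation}
This gives (c) with $c_0=1/(3a_0^2)$.

Let $\tilde x(y)$ be the state with $x=x_*$, $z=y\varphi_2\mathbf e_2$ and $\sigma=(0,1)$. Along trajectories from this state we have $\sigma_1(s)=s$. We only use $y=3y_0$ and $y=-y_0$. Let $\Pi$ be the radial retraction of $H^{-1}(\bT)^5$ onto a ball so large that $\bP(\Pi z_s\ne z_s)\le\tau^2$ for all $s\le2$, all controls and both values of $y$.

Let $\chi$ be the tent function of height $1$ supported in $[0,1]$. Let $\omega$ be the multiple of $\chi(\cdot-1)$ with $\int e^{-s}\omega(s)\dd s=1$. Writing $\zeta_i=\ip{(\Pi z)^i}{R_{\sigma_1}\varphi_i}$, we define
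\begin{equation}\label{eq:cost}
\ell'(z,\sigma)=\delta\chi(\sigma_1/\tau)\big[\zeta_2^+/y_0\big]_1+\frac{\delta\omega(\sigma_1)}{\Lambda^2}\big([\zeta_3]_\Lambda-2[\zeta_1]_\Lambda[\zeta_4]_\Lambda\big)-\delta\omega(\sigma_1)\arctan\zeta_5 .
\end{equation}
We call the three terms the \emph{test}, the \emph{score} and the \emph{bonus}. The function $\ell'$ is Lipschitz, and $\|\ell'\|_\infty\le100\delta=\eps$ because $\omega\le15$. So the new problem is a $\kappa$-stage.

By \eqref{eq:Htilde}, $\tilde H_{\mathrm{min}}(\nabla^Bv,0)=\Hmin(\nabla^Bv)$. Hence $v$, viewed as a function on $H\times H'$, is the mild solution of the new problem with $\ell'$ replaced by $0$. It is therefore the value function of that problem, and $\|\tilde v-v\|_\infty\le\|\ell'\|_\infty$. This completes (a).

It remains to prove that, for small $\tau$,
\begin{equation}\label{eq:goal}
\tilde v(\tilde x(3y_0))-\tilde v(\tilde x(-y_0))\ge\delta\tau/8 .
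\end{equation}
Indeed, the two states differ by $\tilde Bk$ with $|k|=4y_0\tau^\gamma=O(\Lambda\tau^{1/\theta_\gamma})$, so \eqref{eq:goal} implies (d).

\smallskip\noindent\textbf{Step 5: The observed coordinates.}
Let $W^1,\dots,W^5$ be the components of the noise in $\Xi'$. The processes $\tilde W^i_s=\int_0^sR_{-t}\dd W^i_t$ are independent cylindrical Wiener processes. So $\beta^i=\ip{\tilde W^i}{\varphi_i}$ are independent standard Brownian motions. Put $\mu_i(t)=\ip{f_i}{R_t\varphi_i}$. For the trajectory from $\tilde x(y)$ under a control $(u,\iota,a)$, the coordinates $Z^i_s=\ip{z^i_s}{R_s\varphi_i}$ are $Z^1=\beta^1$ and
\begin{gather*}
Z^2_s=y+\int_0^s\ip{\tilde W^1_t}{\alpha(\cdot+t)\varphi_1}\dd t-\frac1\tau\int_0^s\mu_2a\dd t+\nu\beta^2_s,\\
Z^3_s=L\sqrt\tau\int_0^s\mu_3a^2\dd t+\beta^3_s,\qquad Z^4_s=L\int_0^s\mu_4a\dd t+\beta^4_s,\qquad Z^5_s=L\int_0^s\mu_4\iota\dd t+\beta^5_s .
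\end{gather*}
All $\mu_i$ vanish on $[2\tau,2]$, and $0\le\mu_3\le2$, $0\le\mu_4\le1$. For $t\le\tau$ and $r=t/\tau$,
\begin{equation}\label{eq:mu}
(r+\tau)^{-1/4}\le\mu_2(t)\le r^{-1/4},\qquad r^{q-1/4}\le\mu_3(t)\le(r+\tau)^{q-1/4},\qquad\mu_4(t)=1 .
\end{equation}

Replacing $\zeta_i$ by $Z^i$ in \eqref{eq:cost} changes the expected cost of any control by $O(\tau^2)$. The same is true if we then remove the truncations $[\,\cdot\,]_\Lambda$, because on $[0,2]$ the drift terms of $Z^3$ and $Z^4$ are bounded independently of $\tau$, and the $\beta^i$ have Gaussian tails. We make both changes. Since $\beta^1$ is a martingale independent of $\beta^4$, the expected discounted score is then
\begin{equation}\label{eq:score}
\frac{\delta L}{\Lambda^2}\,\bE\int_0^{2\tau}\big(\sqrt\tau\,\mu_3a^2-2\mu_4a\beta^1\big)\dd t .
\end{equation}

For $0<t\le\tau$ define the truthful report $a^\circ_t=\beta^1_t/(\sqrt\tau\,\mu_3(t))$ and its truncation $\hat a_t=[a^\circ_t]_{a_0}$. For $s\le\tau$,
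\begin{equation}\label{eq:Z2}
Z^2_s=y+e_s-\frac1\tau\int_0^s\mu_2(a-a^\circ)\dd t,
\end{equation}
where the process
\[
e_s=\int_0^s\Big\langle\tilde W^1_t,\Big(\alpha(\cdot+t)-\tau^{-3/2}\frac{\mu_2(t)}{\mu_3(t)}\Big)\varphi_1\Big\rangle\dd t+\nu\beta^2_s
\]
does not depend on the control. On the support of $\varphi_1$, both $\tau^{3/2}\alpha(\cdot+t)$ and $\mu_2(t)/\mu_3(t)$ lie between $(r+2\tau)^{-q}$ and $r^{-q}$. Therefore
\[
\bE\sup_{s\le\tau}|e_s|\le\int_0^1\big(r^{-q}-(r+2\tau)^{-q}\big)\dd r+2\nu\sqrt\tau\le c\,\tau^{\gamma-1/2}=o(y_0).
\]
Together with \eqref{eq:a0}, \eqref{eq:mu} and Brownian scaling, this shows that the event
\[
\Omega_0=\big\{\hat a=a^\circ\text{ on }(0,\tau],\ \sup\nolimits_{s\le\tau}|e_s|\le y_0\big\}
\]
has probability at least $7/8$ for small $\tau$.

\smallskip\noindent\textbf{Step 6: A competitor. The score and the test.}
Let $(u,\iota,a)$ be $\tau^2$-optimal from $\tilde x(3y_0)$. From $\tilde x(-y_0)$ we use the following competitor. On $(0,\tau]$ it is $(u,1,\hat a)$, and on $(\tau,2\tau]$ it is the process $(u,\iota,a)$ itself. After $2\tau$ it has $\iota=0$ and follows the rule of Lemma \ref{lem:feedback} for the old stage, with tolerance $\tau^2$. We estimate from below the cost of the original control minus that of the competitor.

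Put $\Delta=\tau^{-1}\int_0^\tau\mu_2|a-\hat a|\dd t$. On $(0,\tau]$ the integrand in \eqref{eq:score} equals $\sqrt\tau\,\mu_3[(a-a^\circ)^2-(a^\circ)^2]$. Since $\hat a$ is the projection of $a^\circ$ onto $[-a_0,a_0]$, we have $(a-a^\circ)^2-(\hat a-a^\circ)^2\ge(a-\hat a)^2$. By \eqref{eq:mu},
\[
\frac1\tau\int_0^\tau\frac{\mu_2^2}{\mu_3}\dd t\le\int_0^1r^{\gamma-7/4}\dd r=\frac1{\gamma-3/4}.
\]
By the Cauchy--Schwarz inequality, the difference of the scores is therefore at least
\[
\frac{\delta\varrho\sqrt\tau}{\Lambda^2}\Big(\gamma-\frac34\Big)\bE\Delta^2=\delta\tau\,\bE(\Delta/y_0)^2 .
\]

Along any path, the discounted test costs between $0$ and $I=\delta\int_0^\tau e^{-s}\chi(s/\tau)\dd s$, and $\delta\tau/4\le I\le\delta\tau$. Consider the event $\Omega_0$ and formula \eqref{eq:Z2}. The competitor has $Z^2\le0$ on $[0,\tau]$, so its test costs nothing. The original control has $Z^2\ge2y_0-\Delta$ on $[0,\tau]$. So either its test costs $I$, or $\Delta>y_0$ and $\delta\tau(\Delta/y_0)^2\ge I$. Off $\Omega_0$ the difference of the tests is at least $-I$. Hence the score and the test together contribute at least
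\begin{equation}\label{eq:gain}
\tfrac78I-\tfrac18I\ge\tfrac3{16}\,\delta\tau .
\end{equation}

\smallskip\noindent\textbf{Step 7: The old system and the bonus.}
Let $X$ and $\hat X$ be the $H$-components of the original and the competing trajectory. Let $w=L\int_0^\tau(1-\iota)\dd t\in[0,\varrho]$ be the additional push made by the competitor.

Since $N+\ip{\nabla^Bv}{k_*}\ge0$ everywhere, Lemma \ref{lem:dynkin} gives
\[
\bE\int_{2\tau}^\infty e^{-s}[\ell_0(X_s)+\ell_1(u_s)+\iota_sLN]\dd s\ge e^{-2\tau}\bE v(X_{2\tau}).
\]
For the competitor, the corresponding quantity is at most $e^{-2\tau}\bE v(\hat X_{2\tau})+\tau^2$. For $s\le2\tau$,
\[
\hat X_s-X_s=L\int_0^{s\wedge\tau}(1-\iota_t)S_{s-t}Bk_*\dd t .
\]
So $|\hat X_s-X_s|\le2w|Bk_*|$, and $\hat X_{2\tau}-X_{2\tau}=wBk_*+w\,o(1)$ by strong continuity. As $\ell_0$ is Lipschitz, the competitor pays at most $w(N+o(1))$ more in $\ell_0$ and $\tilde\ell_1$ on $[0,2\tau]$.

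Moreover $|X_{2\tau}-x_*|\le o(1)+4\varrho|Bk_*|+|W_A(2\tau)|$. Since $G$ is Hilbert--Schmidt, fourth moments show that
\[
\Omega_1=\{|W_A(2\tau)|\le r_*/4,\ |\beta^5_{2\tau}|\le1\}
\]
has probability $1-O(\tau^2)$. On $\Omega_1$, for small $\tau$, the segment from $X_{2\tau}$ to $X_{2\tau}+wBk_*$ lies in the ball of \eqref{eq:ball}. Since $v$ is Lipschitz, on this event
\[
v(\hat X_{2\tau})-v(X_{2\tau})\le w\big(-N+\delta/18+o(1)\big).
\]
Altogether, the additional expense of the competitor in $\ell_0$ and $\tilde\ell_1$ is at most $\frac\delta9\bE[w1_{\Omega_1}]+O(\tau^2)$.

The bonus repays this. For $s\in[1,2]$ the drift term of $Z^5_s$ lies in $[0,1]$ for both controls, and it is larger by $w$ for the competitor. So $\arctan Z^5_s$ is larger by at least $w/(1+(1+|\beta^5_s|)^2)$. Both $w$ and $\Omega_1$ are $\cF_{2\tau}$-measurable, and $\bE[(\beta^5_s)^2\,|\,\cF_{2\tau}]\le3$ on $\Omega_1$. By Jensen's inequality, the competitor saves at least $\frac\delta9\bE[w1_{\Omega_1}]$ in the bonus.

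Adding \eqref{eq:gain}, we find that the left side of \eqref{eq:goal} is at least $\frac3{16}\delta\tau-O(\tau^2)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}\label{sec:proofneg}

Choose $\theta_n\in(\theta_\gamma,1]$ decreasing to $\theta_\gamma$. Start from the stage in which all spaces and costs are zero, and apply Proposition \ref{prop:ext} repeatedly. At the $n$-th step use $\theta_n$ and
\[
\eps_n=2^{-n-2}\min\{1,d_1,\dots,d_{n-1}\},
\]
where $d_j=v_j(x_j+Bk_j)-v_j(x_j)\ge|k_j|^{\theta_j}/\eps_j$ is the increment given by (d) at step $j$. Here $v_n$ denotes the value function of the $n$-th stage. Let $U_n$ be its control set.

Take the Hilbert sums of all the added spaces and operators. The resulting semigroup is strongly continuous with norm at most $e^{t/2}$. By (a), $B$ is bounded and $G$ is Hilbert--Schmidt. Squared energies add, so $\cE_t(B)\le\kappa t^{-\gamma}$ and $\cE_t(G)\le\kappa t^{-1/2}$ for $t\le1$. Let $\ell_0$ be the sum of the added costs. The series converges uniformly, so $\ell_0\in\UCb(H)$.

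Let $U=\bigcup_nU_n$, with the control cost defined consistently by (b). Then $\Hmin$ is the decreasing limit of the Hamiltonians of the stages. By (d), $\|\nabla^Bv_n\|_\infty\ge2^n$. By (c), $\Hmin$ therefore coincides with the $n$-th Hamiltonian on the ball of radius $c_02^n$. So $\Hmin$ is bounded on bounded sets, and the problem is of the kind described in Section \ref{sec:setup}.

By (b), every admissible control takes values in some $U_n$. The infimum of $J(x;\cdot)$ over $U_n$-valued controls differs from $v_n(x)$ by at most $\sum_{j>n}\eps_j$. Thus $V=\lim_nv_n$, and (a) gives $\|V-v_n\|_\infty\le\sum_{j>n}\eps_j\le d_n/4$. Consequently
\[
V(x_n+Bk_n)-V(x_n)\ge d_n/2\ge2^n|k_n|^{\theta_n}.
\]
Since $0<|k_n|\le1$ and $\theta_n\downarrow\theta_\gamma$, the supremum in the theorem is infinite for every $\theta>\theta_\gamma$. As $\theta_\gamma<1$, the function $V$ is not Lipschitz along $B$. By Proposition \ref{prop:bounded}(ii), there is no mild solution. \qed

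\section{Applications}\label{sec:app}

In both examples $\cO\subset\bR^d$ is a smooth bounded domain, and $U$ and $\ell_1$ are as in Section \ref{sec:setup}. For instance, $U=K$ and $\ell_1(u)=|u|^r$ are allowed for every $r>1$.

\subsection{Controlled Stochastic Wave Equation}

Let $H=\Hbar=H^1_0(\cO)\times L^2(\cO)$ and $A(y,y')=(y',\Delta y)$. Let $(e_n)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_n=\omega_n^2e_n$. Let $\Xi=K=L^2(\cO)$ and $Ge_n=(0,\sigma_ne_n)$, where $\sum_n\sigma_n^2<\infty$. We consider two cases:
\begin{enumerate}[(1)]
\item $\cP=I$ and $B=G$;
\item $Bk=(0,k)$, and $\cP$ is the projection onto the positions and velocities of finitely many modes, each with $\sigma_n\ne0$.
\end{enumerate}
The second case is modelled on \cite[Section 5.1]{BF}.

\begin{proposition}
In both cases, for all $\lambda>0$ and $\ell_0\in\LUC(H)$, the value function is the unique mild solution of \eqref{eq:HJB}. It satisfies $\|\nabla^BV\|_\infty\le c\lambda^{-1/2}\osc\ell_0$, with $c$ independent of $\lambda$, $U$, $\ell_1$ and $\ell_0$.
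\end{proposition}

\begin{proof}
The function $y(s)=(1-s/t)^2\sin(\omega s)/\omega$ has Cauchy data $(0,1)$ at $s=0$ and $(0,0)$ at $s=t$. It satisfies $|y''+\omega^2y|\le4/t$ on $[0,t]$. Using it in each mode, we get $\cE_t(G)\le4t^{-1/2}$ for all $t>0$. In both cases there is a bounded operator $B_0$ such that $B-GB_0$ takes values in $\cN$. Hence $\cE_t(B)\le4\|B_0\|t^{-1/2}$. So $\Theta_\lambda(G)$ and $\Theta_\lambda(B)$ are at most a constant times $\lambda^{-1/4}$, and Theorem \ref{thm:pos}(i) applies.
\end{proof}

\subsection{Stochastic Heat Equation with Boundary Control}

For self-adjoint systems, Proposition \ref{prop:dyadic} can be applied to each dyadic part of the spectrum separately. This reaches exponents $\gamma$ above $3/4$.

\begin{proposition}\label{prop:heat}
Let $A\le-I$ be self-adjoint, $\Xi=H$, $G=(-A)^{-\beta}$ and $\cP=I$, with $Q_t$ of trace class. Let $\Hbar$ be the dual of $D((-A)^\sigma)$ and $B\in\cL(K,\Hbar)$, where $\beta,\sigma\ge0$ and $\beta+\sigma<1/2$. Then, for all $\lambda>0$ and $\ell_0\in\UCb(\Hbar)$, the value function is the unique mild solution of \eqref{eq:HJB}, and
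\[
|V(x+h)-V(x)|\le c\,|h|_{\Hbar}\osc\ell_0,\qquad x,h\in\Hbar,
\]
where $c$ depends only on $\beta+\sigma$.
\end{proposition}

\begin{proof}
The function $\eta_s=\frac2t(-A)^\beta S_sh\,1_{[t/2,t]}(s)$ reproduces $h$ in time $t$. Its norm is at most $\sqrt{2/t}\,|(-A)^\beta S_{t/2}h|_H$. So Hypothesis \ref{hyp} holds with $\gamma=1/2+\beta+\sigma$, and with exponent $1/2$ for $G$. By Proposition \ref{prop:bounded}(ii), it suffices to prove the estimate for bounded problems. Put $m=\osc\ell_0$.

For $i\ge0$ let $\Pi_i$ be the spectral projection of $-A$ onto $[2^i,2^{i+1})$. Let $N^{(i)}$ be the constant $N_0$ of Section \ref{sec:aux} for $\Xi_0=\Pi_iH$. If $h=G\xi$ with $\xi\in\Pi_iH$, then $\eta$ takes values in $\Pi_iH$, and we may take $e(t)=\sqrt{2/t}\exp(-2^{i-1}t)|\xi|$. Now \eqref{eq:lip} gives $N^{(i)}\le c\,(mN^{(i)})^{1/2}2^{-i/4}$, that is, $N^{(i)}\le cm2^{-i/2}$.

Any $h\in\Hbar$ is the sum in $\Hbar$ of the vectors $G(-A)^\beta\Pi_ih$, and $V$ is continuous. Hence
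\[
|V(x+h)-V(x)|\le\sum_{i\ge0}N^{(i)}|(-A)^\beta\Pi_ih|_H\le cm|h|_{\Hbar}\sum_{i\ge0}2^{i(\beta+\sigma-1/2)} .\qedhere
\]
\end{proof}

As an example, let $d\in\{1,2\}$ and consider
\[
\partial_ty=\Delta y-y+(1-\Delta)^{-\beta}\dot W\quad\text{in }\cO,\qquad\partial_ny=u\quad\text{on }\partial\cO,
\]
with $0\le\beta<1/4$, and $\beta>0$ if $d=2$. Here $H=L^2(\cO)$, $K=L^2(\partial\cO)$, and $A=\Delta-1$ has Neumann boundary conditions. By Weyl's law $Q_t$ is trace class. The control operator maps $K$ boundedly into the dual of $D((-A)^\sigma)$ for every $\sigma>1/4$; see \cite[Chapter 3]{LT}. It does not map into $H$, so the structure condition fails. Proposition \ref{prop:heat} applies with any $\sigma\in(1/4,1/2-\beta)$. It solves \eqref{eq:HJB} for every $\ell_0\in\UCb(\Hbar)$ and every concave Hamiltonian that is bounded on bounded sets, with a gradient bound that depends neither on the Hamiltonian nor on the discount rate.

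\end{document}
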